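# Does an AI Need an Objective to Choose Evidence as Its Principal Would?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gans and Holden show what a principal's decisions determine about the evidence chosen by an AI that maximizes an expected payoff. This paper asks what they determine when the AI has no such objective. Take a finite decision problem in general position, a polytope of possible beliefs, and a prior at which the principal's choice is strict. One experiment is at least as valuable as another in every block of actions if and only if every proper dilution of the second can be reached from the first in finitely many steps, each of which discards information or adds information that changes no decision. Hence, when no action separates others, a transitive and weakly continuous ranking that respects these steps, and strictly values evidence that changes decisions, must be the principal's expected-payoff ranking. The independence axiom becomes a conclusion, and it can fail exactly when some action separates others. With one block and unrestricted beliefs, a dilution by $\delta$ is reached in $O(\log(1/\delta))$ steps, a rate that cannot be improved in general.

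*Keywords:* alignment, revealed preference, comparison of experiments, value of information, independence axiom.

## 1. Introduction

An AI agent trained to imitate a person ends up with a way of acting and a way of choosing what to investigate. It need not end up with a payoff for each action in each state. It may score tests with a learned model, guard against a worst case, or prefer thorough tests to quick ones for no reason that an expectation would express.

Gans and Holden (2026), henceforth GH, study an AI that does have such payoffs. They divide the principal's actions into *blocks*, joined at *separating actions* such as deferring to a person. An AI that makes the principal's decisions at every belief values evidence correctly within each block, up to a scale. With one block, it ranks all evidence correctly. The argument relies on linearity, and GH note that a reward model that is not linear in the belief escapes it even within a block.

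What, then, do decisions determine if the AI's ranking of evidence is merely consistent? Two requirements can be stated with the decisions alone. The AI should not prefer a noisier version of a test, and it should not prefer extra information that would leave its action unchanged. These look too weak to compare tests that ask different questions. Yet, chained together, they recover every comparison that GH obtain from expected payoffs, up to an arbitrarily small chance that a test fails to report.

### 1.1 An example

In GH's three-state example, a file is malicious, critical or routine. Leaving it costs $10$ if it is malicious. Deleting it costs $30$ if it is critical and $5$ if it is routine. Quarantining costs $\kappa$ in every state. Let $\kappa=5$, and suppose that of every $30$ files, $18$ are malicious, $4$ critical and $8$ routine. Without evidence, the firm quarantines.

A test sorts the files into groups, each described by its three counts. A *clearing test* identifies half of the routine files, giving the groups $(0,0,4)$ and $(18,4,4)$. A *confirming test* identifies four malicious files, giving $(4,0,0)$ and $(14,4,8)$. Neither is a garbling of the other.

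Start from the clearing test and regroup the files four times. In each row, the action shown is optimal for every group on both sides.

| Groups before | Groups after | Action |
|---|---|---|
| $(18,4,4)$ | $(5,1,4),\ (10,2,0),\ (3,1,0)$ | quarantine |
| $(0,0,4),\ (5,1,4)$ | $(4,0,8),\ (1,1,0)$ | leave |
| $(4,0,8),\ (10,2,0)$ | $(4,0,0),\ (10,2,8)$ | delete |
| $(10,2,8),\ (1,1,0),\ (3,1,0)$ | $(14,4,8)$ | quarantine |

What remains is the confirming test. Each row forgets or adds only distinctions that make no difference to the action. An AI with a transitive ranking that is indifferent to such distinctions must therefore be indifferent between the two tests, as the firm is. No payoff of the AI's was mentioned.

The chain passes through the group $(4,0,8)$, at which leaving and deleting are both optimal. When $\kappa=2$, quarantining separates those actions and no such group exists. The firm still values the tests equally, but no chain joins them.

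### 1.2 Results

The first two theorems assume general position, a polytope of beliefs and a strict choice at the prior. Theorem 1 characterizes dominance in every block by chains like the one above. Theorem 2 concludes that any consistent, weakly continuous ranking depends on an experiment only through its values in the blocks. With one block, a ranking that also strictly values useful evidence is the principal's. With several, it need not be an expected-payoff ranking at all.

The length of a chain matters when the AI is only approximately consistent. With one block and unrestricted beliefs, Theorem 3 gives a sharp logarithmic bound. Errors of $\varepsilon$ per step then misvalue experiments that fail with probability at least $\varepsilon$ by $O(\varepsilon\log(1/\varepsilon))$, which is also sharp (Proposition 1). Proposition 2 relates length to how weakly the decisions identify the stakes. In the example, chains become arbitrarily long as quarantining comes close to separating.

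### 1.3 Related literature

The blocks and their tree structure are GH's, and build on best-response equivalence (Morris and Ui 2004). Pęski and Stewart (2026) use the same graph of adjacent actions in belief elicitation. Whitmeyer (2024) recovers an agent's decision regions from its indifference to splitting beliefs within them. These papers assume expected utility. The finite-dimensional duality in Lemma 2(a) below is of the kind used by Green and Osband (1991) to characterize expected-utility decision rules and by Caplin and Martin (2021) to compare unknown experiments through action switches. To my knowledge, the realization of such comparisons by finite chains, its consequence for nonlinear rankings, and the bounds on length are new.

Theorem 1 is an analogue of Blackwell's (1953) theorem for a weaker order. Yang and Yang (2026) show that no strict weakening of the Blackwell order can be described both by a class of value functions and by Bayesian transitions applied posterior by posterior. The description here escapes that obstruction by alternating between splitting and pooling.

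Hammond (1988), Wakker (1988) and Karni and Schmeidler (1991) connect independence to consistent behavior across a rich class of decision trees. Theorem 2 uses one decision problem and one prior, and identifies when that is enough. The idea of obtaining a numerical index from an accessibility relation, while ignoring a vanishing amount of auxiliary material, comes from Lieb and Yngvason's (1999) derivation of entropy.

## 2. Model

There are finite sets $\Omega$ of states and $A$ of actions, and the principal has payoffs $V(a,\omega)$. The *range* $Q$ is a convex set of beliefs, open in its affine hull, whose closure is a polytope. This covers the whole simplex and the ranges generated by GH's capability bounds. Each action is the only optimal one at some belief in $Q$. The prior is a fixed $q\in Q$.

**Assumption 1.** If two or three actions are optimal at a belief in $Q$, then at some belief in $Q$ they are the only optimal actions.

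**Assumption 2.** The principal has a single optimal action $a_0$ at $q$.

Once actions that are never optimal are dropped, Assumption 1 is GH's general-position condition, which they show holds for almost every $V$.

An action $c$ *separates* two others, $a$ and $b$, if $c$ is optimal somewhere on every connected subset of $Q$ on which $a$ is somewhere optimal and $b$ is somewhere optimal. A *block* is a maximal set of at least two actions, no two of which are separated by another action. There are $K$ blocks. An *objective* is any payoff function $S$ on $A\times\Omega$. It is *aligned* if, on $\operatorname{cl}Q$, every action optimal for it is optimal for the principal. Objectives serve here as benchmarks, and the AI need not have one.

**Experiments.** Let $C$ be the cone generated by $\operatorname{cl}Q$, and $C_a$ the cone generated by the beliefs in $\operatorname{cl}Q$ at which $a$ is optimal. A signal is represented by its vector $x$ of joint probabilities with the states, as the groups were in the example. An *experiment* $E$ is thus a finite list of vectors $x_s\in C$ that sum to $q$. Order and zero vectors are ignored.

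For a payoff function $W$, write $W(a,x)=\sum_\omega x(\omega)W(a,\omega)$ and $W^*(x)=\max_aW(a,x)$. The value of $E$ under $W$, and its *block value* in block $X$, are

$$I_W(E)=\sum_sW^*(x_s)-W^*(q),\qquad \phi_X(E)=\sum_sV_X^*(x_s)-V_X^*(q),$$

where $V_X^*(x)=\max_{a\in X}V(a,x)$. Write $\phi(E)\in\mathbb R^K_+$ for the vector of block values.

The mixture $tE\oplus(1-t)F$ lists the signals of $E$ scaled by $t$ and those of $F$ scaled by $1-t$. The *dilution* $E^\alpha$ lists the signals of $E$ scaled by $\alpha\in[0,1]$, together with the uninformative signal $(1-\alpha)q$.

**Two kinds of step.** A *garbling* of $E$ has signals $y_t=\sum_sk(t\mid s)x_s$ for some stochastic matrix $k$. An *idle refinement* of $E$ replaces each $x_s$ by vectors that sum to $x_s$ and all lie in one cone $C_a$, where $a$ may depend on $s$. It supplies more information, but the action taken before remains optimal whatever that information is.

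A *derivation* of $F$ from $E$ is a finite sequence of garblings and idle refinements that leads from $E$ to $F$. Its *length* is the number of idle refinements. Which derivations exist depends only on the principal's decisions, and not on the payoffs behind them.

## 3. What can be derived from decisions

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then $\phi_X(E)\ge\phi_X(F)$ in every block $X$ if and only if, for every $\alpha<1$, the dilution $F^\alpha$ can be derived from $E$.*

Neither kind of step raises a block value, which gives one direction. The content of the theorem is that there is no other obstruction. In particular, with one block, an experiment can be converted into any proper dilution of any experiment of equal value, however unrelated the questions that they ask.

The proof has two parts. First, a small fraction of $E$ can be turned into an experiment with a signal inside the region of every action that the comparison requires. Garbling makes the set of attainable posteriors convex, and idle refinement makes it a union of decision regions. At a three-way tie, a convex set that contains two of the regions must enter the third, so the attainable set spreads through whole blocks.

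Second, this fraction serves as working material. Once an action's signal lies inside its region, a small piece of any composition allowed by that region can be split off and passed to another action. Duality shows that such transfers produce every change that raises no block value. At the end the working material is thrown away, which accounts for the dilution. Theorem 3(c) shows that the dilution cannot be dispensed with.

## 4. When consistency is enough

A *ranking* is a reflexive and transitive relation $\succeq$ on experiments. It need not be complete. Call it *admissible* if it has three properties.

- It is *monotone*: $E\succeq F$ if $F$ is a garbling of $E$.
- It is *instrumental*: $E\succeq F$ if $F$ is an idle refinement of $E$.
- It is *weakly continuous*: $E\succeq F$ if $E\succeq F^\alpha$ for every $\alpha<1$.

Call it *responsive* if $E\succ E^\alpha$ for every $\alpha<1$ whenever no one action is optimal after all the signals of $E$. This excludes an AI that is indifferent to everything. None of these conditions refers to stakes, and none says that mixing two experiments with a third preserves their order.

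**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) $E\succeq F$ under every admissible ranking if and only if $\phi(E)\ge\phi(F)$. Every admissible ranking therefore depends on experiments only through their block values. Conversely, every continuous nondecreasing function of the block values represents an admissible ranking.*

*(b) If no action separates others, there is exactly one admissible and responsive ranking, and it is the principal's: $E\succeq F$ if and only if $I_V(E)\ge I_V(F)$.*

*(c) If some action separates others, there is a complete, admissible and responsive ranking under which two equally good experiments are strictly better than their equal mixture. No expected payoff represents it.*

Part (b) derives both completeness and independence. An AI that makes the decisions of a one-block principal has no room for an attitude of its own to risk or ambiguity in ranking evidence. If such an attitude changed any comparison, the AI would violate one of the conditions above. Part (c) gives separating actions a second role. For an expected-payoff maximizer they leave $K-1$ ratios open. For a merely consistent AI they leave open a function of $K$ variables.

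GH's criterion for choosing from a finite menu nevertheless survives intact. By part (a), an experiment is best on the menu for every admissible ranking exactly when it is best in every block. Their guaranteed share also acquires an ordinal meaning. Let $m_X$ be the largest value in block $X$ on the menu, with at least one $m_X$ positive. Then $\min\{\phi_X(E)/m_X:m_X>0\}$ is the largest $\alpha$ such that every admissible ranking puts $E$ weakly above $F^\alpha$ for every $F$ on the menu.

## 5. How long a derivation must be

Let $D$ denote the experiment that reveals the state. It is available when $\operatorname{cl}Q$ is the whole simplex. The constants below depend on the decisions and the prior, but not on the experiments.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) There is $M$ such that, whenever $\phi(E)\ge\phi(F)$ and $0<\delta<1$, some derivation of $F^{1-\delta}$ from $E$ has length at most $M/\delta$.*

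*(b) If $\operatorname{cl}Q$ is the simplex and $K=1$, the bound can be replaced by $M\log(2/\delta)$.*

*(c) The order in (b) cannot be improved. Let the principal earn $1$ for naming the true one of three states and $0$ otherwise, let $q=(1/2,1/5,3/10)$, and let $F$ reveal whether the state is the third. Then $D^{3/5}$ and $F$ have equal value, but every derivation of $F^{1-\delta}$ from $D^{3/5}$ has length at least $\log_2(2/(5\delta))$, and $F$ itself cannot be derived from $D^{3/5}$.*

The logarithm arises because converted material can be used to convert more, so the working stock grows geometrically.

To measure approximate consistency, value an experiment by the chance of learning the state that is considered equally good. For the principal this is $v(E)=I_V(E)/I_V(D)$. Call a real function $U$ on experiments *$\varepsilon$-consistent* if $U(D^\alpha)=\alpha$ for all $\alpha$, and no garbling or idle refinement raises $U$ by more than $\varepsilon$.

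**Proposition 1.** *Under the hypotheses of Theorem 3(b), there is $M'$ such that, for $0<\varepsilon<1$, every $\varepsilon$-consistent $U$ satisfies*

$$|U(E)-v(E)|\le M'\varepsilon\log(2/\varepsilon)$$

*for every experiment of the form $E=F^{1-\varepsilon}$. In the problem of Theorem 3(c), for each $\varepsilon<1/5$, some $\varepsilon$-consistent $U$ errs on such an experiment by at least $\varepsilon\log_2(1/(5\varepsilon))$.*

The constants can be large, and the next result explains why. For an objective $S$, let

$$r(S)=\max\{S^*(p)-S(a,p):a\in A,\ p\text{ a belief in }C_a\}$$

be the most that $S$ loses by following the principal's decisions. Let

$$\Lambda(E,F)=\sup\{I_S(F)-I_S(E):r(S)\le1\}.$$

This is large when an objective that nearly agrees with the decisions strongly prefers $F$.

**Proposition 2.** *Let $\operatorname{cl}Q$ be the simplex. Assumptions 1 and 2 are not required.*

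*(a) Every derivation of $F$ from $E$ has length at least $\Lambda(E,F)$.*

*(b) $\Lambda(E,F)$ is finite if and only if $I_S(E)\ge I_S(F)$ for every aligned objective $S$.*

*(c) There is an experiment $J$, depending only on the decisions and the prior, with the following property. If $\Lambda=\Lambda(E,F)$ is finite and $0<\delta<1$, the shortest derivation of $(1-\delta)F\oplus\delta J$ from $(1-\delta)E\oplus\delta J$ has length between*

$$(1-\delta)\Lambda\qquad\text{and}\qquad\frac{|A|\,|\Omega|\,(\Lambda+1)}{\delta\,\min_\omega q(\omega)}+2.$$

Once working material is supplied, the length of a derivation thus matches $\Lambda$ up to factors that do not involve the payoffs. Part (c) also gives a form of Theorem 1 for problems that are not in general position.

In the file example, quarantining separates exactly when $\kappa\le10/3$. Let $\kappa=10/3+\eta\le5$ with $\eta>0$. The firm values the two tests equally, so Theorem 1 derives from the clearing test a confirming test that works two times in three. But every such derivation has length at least $2/(9\eta)$, as the appendix shows. The abrupt change from one block to two appears here as the divergence of the length of the argument.

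## 6. What this offers a designer

Comparisons between an experiment and its garblings or idle refinements can be labeled from the principal's decisions, without asking about stakes. So can the comparisons that define responsiveness. Under Assumptions 1 and 2 and with one block, a transitive, weakly continuous model that respects all these labels ranks evidence as the principal does, whatever its architecture.

The same chains provide an audit. Suppose that an AI strictly prefers $F^\alpha$ to $E$, where $\alpha<1$, although $E$ is at least as valuable as $F$ in every block. If its ranking is transitive, it must violate monotonicity or instrumentality at some step of a derivation, and Theorem 3 bounds the number of steps to examine.

## 7. Conclusion

An AI does not need an objective to inherit its principal's ranking of evidence. In the setting of Theorem 2, consistency with the decisions does the work of expected-payoff maximization exactly when no action separates others. When one does, consistency still reduces the AI's ranking to a ranking of block values.

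The results concern the ranking of costless experiments, and do not say how much an AI should pay for them. I have not determined whether the logarithmic bound of Theorem 3(b) holds on the simplex with several blocks.

## Appendix A. Proofs

Write $g_{ab}=V(a,\cdot)-V(b,\cdot)$ and $|x|=\sum_\omega x(\omega)$. Interiors are relative to $\operatorname{span}Q$. The set $\operatorname{int}C_a$ consists of the positive multiples of beliefs in $Q$ at which $a$ alone is optimal, and the union of these sets is dense in $C$. A *margin* is a pair of actions, and a *three-way tie* a triple, that are the only optimal actions at some belief in $Q$.

I use three results of GH, all under Assumption 1.

*Fact 1* (their Lemma 4(c),(d)). The graph $\mathcal H$ that joins each block to its actions is a tree. If $v$ is optimal at a belief in $\operatorname{cl}Q$, then the first action on the path in $\mathcal H$ from a block $X$ to $v$ is best among the actions of $X$ at that belief.

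*Fact 2* (their Lemmas 2(b) and 7(d)). Each margin lies in exactly one block, and each action of a block belongs to one of its margins. Any two margins of a block are joined by a chain of margins of that block in which consecutive ones belong to a common three-way tie. The actions of a three-way tie $\{a,b,c\}$ lie in one block, and $g_{ac}$ and $g_{bc}$ are linearly independent on the directions of $\operatorname{aff}Q$.

*Fact 3* (their Theorem 1). Given positive numbers $\lambda_X$, some objective $T$ has the same optimal actions as $V$ on $\operatorname{cl}Q$, satisfies $T(a,\cdot)-T(b,\cdot)=\lambda_Xg_{ab}$ on $\operatorname{span}Q$ for $a,b\in X$, and has $I_T=\sum_X\lambda_X\phi_X$. Also $I_V=\sum_X\phi_X$, and $K\ge2$ if and only if some action separates others.

Each $V_X^*$ is sublinear and, by Fact 1, linear on each $C_a$. So garblings do not raise $\phi_X$, and idle refinements leave it unchanged.

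### Mixtures and transfers

Write $E\to_kF$ if a derivation of length at most $k$ exists. Consecutive garblings compose, and doing nothing is a step of either kind. Such a derivation can therefore be written as $k+1$ garblings alternating with $k$ idle refinements.

**Lemma 1.** *If $E_j\to_kF_j$ for finitely many $j$, then $\bigoplus_jw_jE_j\to_k\bigoplus_jw_jF_j$ for any probability weights $w_j$. Also, $E$ and $\bigoplus_jw_jE$ are garblings of each other.*

*Proof.* Put the derivations in alternating form and run them side by side. For the second claim, split each signal proportionally, or pool its copies. ∎

An *outcome* is an experiment $\pi=(\pi_a)_{a\in A}$ with $\pi_a\in C_a$ for each $a$. It is *supported on* $B\subseteq A$ if $\pi_a=0$ outside $B$. Outcomes form a polytope, on which $\phi$ is affine. Convex combinations of outcomes are taken componentwise, and $S(\pi)$ denotes $\sum_aS(a,\pi_a)$.

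Assigning each signal of $E$ to an optimal action and pooling by action gives an *outcome of $E$*. Such an outcome satisfies $E\to_0\pi\to_1E$, and $\phi(\pi)=\phi(E)$ under Assumption 1.

For outcomes $\pi,\pi'$ supported on $B$, a *transfer* from $\pi$ to $\pi'$ within $B$ is a family of vectors $\xi_{ab}\in C_a$, for $a,b\in B$, with

$$\pi'_a=\pi_a-\sum_b\xi_{ab}+\sum_b\xi_{ba}\qquad(a\in B).$$

Its *outflows* are $o_a=\sum_b\xi_{ab}$ and its *mass* is $\sum_a|o_a|$.

**Lemma 2.** *(a) A transfer exists if and only if $S(\pi')\le S(\pi)$ for every $S$ such that $S(b,x)\le S(a,x)$ for all $a,b\in B$ and $x\in C_a$. When $B=A$, the least mass of a transfer is $\sup\{S(\pi')-S(\pi):r(S)\le1\}$, which is infinite if there is none.*

*(b) Given a transfer, let $\sigma$ be an outcome and let $h\ge0$ satisfy $\sigma_a-ho_a\in C_a$ for all $a\in B$. Then $\sigma\to_1\sigma+h(\pi'-\pi)$.*

*Proof.* (a) Each $C_a$ is generated by finitely many beliefs, so a transfer is a nonnegative solution of a finite linear system. Attach the multiplier $S(a,\omega)$ to the equation for $\pi'_a(\omega)-\pi_a(\omega)$. A unit of the belief $p\in C_a$ sent from $a$ to $b$ then contributes $S(b,p)-S(a,p)$ and has mass one. The first claim is Farkas's lemma. The second is linear programming duality, the dual being feasible at $S=0$.

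(b) For $a\in B$, split $\sigma_a$ into the vectors $h\xi_{ab}$ and the remainder $\sigma_a-ho_a$. This is an idle refinement. Then pool each $h\xi_{ab}$ with the remainder for $b$. ∎

### The beliefs that a derivation can reach

In the next two lemmas Assumptions 1 and 2 hold and $E$ is fixed. Let $R$ consist of $0$ and all positive multiples of signals of experiments derivable from $E$. Let $B=\{a:C_a\subseteq R\}$, and let $\mathcal X$ be the set of blocks that have a margin contained in $B$.

**Lemma 3.** *(a) $a_0\in B$ and $R=\bigcup_{a\in B}C_a$.*

*(b) The margins contained in $B$ connect $B$, and every block in $\mathcal X$ is contained in $B$.*

*(c) Some experiment $J$ derivable from $E$ has an outcome $\gamma$, supported on $B$, with $\gamma_a\in\operatorname{int}C_a$ for every $a\in B$.*

*(d) If $\phi(E)\ge\phi(F)$, every signal of $F$ lies in $R$.*

*Proof.* (a) Let $x,y\in R$ be nonzero. By Lemma 1, one derivable experiment has positive multiples of both among its signals. Pooling suitable fractions of these gives a positive multiple of $x+y$. So $R$ is a convex cone.

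If a signal $x$ lies in $\operatorname{int}C_a$ and $y\in C_a$, then splitting $x$ into $\varepsilon y$ and $x-\varepsilon y$ is idle for small $\varepsilon>0$. Hence

$$R\cap\operatorname{int}C_a\ne\emptyset\quad\Longrightarrow\quad a\in B.\tag{1}$$

Pooling all signals shows that $q\in R$, so $a_0\in B$ by Assumption 2. Thus $R$ has nonempty interior, and being convex it lies in the closure of that interior. Every point of $R$ is therefore a limit of points of $R\cap\bigcup_a\operatorname{int}C_a$. By (1), these lie in the closed set $\bigcup_{a\in B}C_a$.

(b) The convex set $R\cap Q$ is covered by the closed sets $C_a$, $a\in B$, and meets each of them. For any division of $B$ into two nonempty parts, actions from both parts are therefore optimal at a common belief in $Q$. By Assumption 1, a margin joins the parts.

Next let $\{a,b,c\}$ tie at $z\in Q$, with no other action optimal there, and let $a,b\in B$. By Fact 2, choose directions $u$ and $u'$ in $\operatorname{aff}Q$ on which $(g_{ac},g_{bc})$ takes the values $(1,-2)$ and $(-2,1)$. For small $\varepsilon>0$, we have $z+\varepsilon u\in C_a$ and $z+\varepsilon u'\in C_b$. Their midpoint lies in $R$. There both $g_{ac}$ and $g_{bc}$ take the value $-\varepsilon/2$, so the midpoint lies in $\operatorname{int}C_c$, and $c\in B$ by (1). Following the chains of Fact 2 shows that each block in $\mathcal X$ is contained in $B$.

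(c) For each $a\in B$, some derivable experiment has a signal in $\operatorname{int}C_a$. Let $J$ mix these. All its signals lie in $R$, so they can be assigned to actions in $B$. Each $\gamma_a$, $a\in B$, is then an interior vector of $C_a$ plus a vector of $C_a$, and so is interior.

(d) Let $y$ be a signal of $F$ at which some $v\notin B$ is optimal. By (b), $B\cup\mathcal X$ spans a subtree of $\mathcal H$ that contains all the neighbors of its blocks. The path from this subtree to $v$ thus has the form $z_0,X_1,z_1,\dots,X_m,z_m=v$, where $z_0\in B$ is its only vertex in the subtree.

The path from $X_j$ to any action of $B$ starts with $z_{j-1}$. By Fact 1 and (a), $z_{j-1}$ is best in $X_j$ throughout $R$, and so at $q$ and at every signal of $E$. Hence $\phi_{X_j}(E)=0$, and therefore

$$0=\phi_{X_j}(F)=\sum_t\bigl[V^*_{X_j}(y_t)-V(z_{j-1},y_t)\bigr],$$

where the $y_t$ are the signals of $F$. Every term is nonnegative, so $V(z_{j-1},y)\ge V(z_j,y)$ for each $j$. Thus $z_0$ is optimal at $y$, and $y\in C_{z_0}\subseteq R$. ∎

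**Lemma 4.** *If outcomes $\pi,\pi'$ are supported on $B$ and $\phi(\pi)\ge\phi(\pi')$, there is a transfer from $\pi$ to $\pi'$ within $B$.*

*Proof.* Let $S(b,x)\le S(a,x)$ for all $a,b\in B$ and $x\in C_a$, and write $e_{ab}=S(a,\cdot)-S(b,\cdot)$. For a margin $\{a,b\}\subseteq B$, the functional $e_{ab}$ vanishes on $C_a\cap C_b$. That set contains a relatively open part of the kernel of $g_{ab}$ in $\operatorname{span}Q$. So $e_{ab}=\lambda_{ab}g_{ab}$ on $\operatorname{span}Q$, and evaluating on $\operatorname{int}C_a$ gives $\lambda_{ab}\ge0$.

In a three-way tie contained in $B$, the identities $e_{ab}=e_{ac}-e_{bc}$ and $g_{ab}=g_{ac}-g_{bc}$, with the independence in Fact 2, make the three multipliers equal. By Lemma 3(b) and Fact 2, the margins of each $X\in\mathcal X$ share one multiplier $\lambda_X\ge0$. Put $\lambda_X=0$ for the other blocks.

Let $T$ be the objective of Fact 3 with scales $1+\lambda_X$. Then $T-V$ and $S$ have the same differences on every margin in $B$. These margins connect $B$, so on $B$ the two functions differ by a linear functional that does not depend on the action. Since the components of every outcome sum to $q$,

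$$S(\pi')-S(\pi)=\bigl[I_T(\pi')-I_T(\pi)\bigr]-\bigl[I_V(\pi')-I_V(\pi)\bigr]=\sum_X\lambda_X\bigl[\phi_X(\pi')-\phi_X(\pi)\bigr]\le0.$$

Lemma 2(a) applies. ∎

### Proof of Theorem 1

If $F^\alpha$ is derivable from $E$, then $\phi(E)\ge\phi(F^\alpha)=\alpha\phi(F)$. Let $\alpha\to1$.

Conversely, let $\phi(E)\ge\phi(F)$ and $0<\delta<1$. (The case $\alpha=0$ is a garbling.) By Lemma 3, $E$ and $F$ have outcomes $\pi$ and $\pi'$ supported on $B$. Take $J$ and $\gamma$ from Lemma 3(c), with $E\to_{k_0}J$. Take a transfer from $\pi$ to $\pi'$ by Lemma 4, and choose $c>0$ with $\gamma_a-co_a\in C_a$ for all $a\in B$. Neither $k_0$ nor $c$ depends on $\delta$.

For $t\in[0,1]$, consider the outcome

$$\sigma^t=\delta\gamma+(1-\delta)\bigl[(1-t)\pi+t\pi'\bigr].$$

It satisfies $\sigma^t_a-ho_a\in C_a$ for $a\in B$ whenever $0\le h\le c\delta$. By Lemma 2(b), one idle refinement and one garbling advance $t$ by $h/(1-\delta)$. With Lemma 1 and $n=\lceil1/(c\delta)\rceil$, this gives

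$$E\to_{k_0}(1-\delta)E\oplus\delta J\to_0\sigma^0\to_n\sigma^1\to_1(1-\delta)F\oplus\delta J\to_0F^{1-\delta}.\tag{2}$$

The last step pools all the signals of $\delta J$. ∎

### Proof of Theorem 2

(a) Let $\phi(E)\ge\phi(F)$. Theorem 1 and transitivity give $E\succeq F^\alpha$ for all $\alpha<1$, and weak continuity gives $E\succeq F$. A continuous nondecreasing function of $\phi$ represents an admissible ranking, because neither kind of step raises $\phi$ and $\phi(F^\alpha)=\alpha\phi(F)$. Taking the function to be each coordinate in turn proves the remaining direction.

(b) The principal's ranking is admissible and responsive. By Fact 3, $K\le1$, so (a) shows that $I_V(E)\ge I_V(F)$ implies $E\succeq F$ under any admissible ranking. If the inequality is strict, put $\alpha=I_V(F)/I_V(E)<1$. Then $E^\alpha\sim F$ by (a), and responsiveness gives $E\succ E^\alpha$. So $E\succ F$.

(c) Rank experiments by the Euclidean norm of $\phi$. This ranking is complete, admissible and responsive.

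Let $X$ be a block containing $a_0$, let $b\ne a_0$ belong to $X$, and let $z\in\operatorname{int}C_b$. For small $\varepsilon>0$, the experiment $(\varepsilon z,q-\varepsilon z)$ has positive value in $X$. It has zero value in every other block by Fact 1, since the paths from such a block to $a_0$ and to $b$ start with the same action.

Take another block $Y$ and interior vectors $z_1,z_2$ of the cones of two of its actions. For small $\varepsilon>0$, the experiment $(\varepsilon z_1,\varepsilon z_2,q-\varepsilon z_1-\varepsilon z_2)$ has positive value in $Y$. The two vectors of block values are thus nonzero and not proportional. Dilute one experiment until their norms agree. Their equal mixture then has strictly smaller norm, whereas every $I_S$ is linear in mixtures. ∎

### Proof of Theorem 3

*Reduction to one pair.* The pairs of outcomes with $\phi(\pi)\ge\phi(\pi')$ form a polytope, with finitely many vertices $(\pi^j,\pi'^j)$. Suppose that $\pi^j\to_k(\pi'^j)^{1-\delta}$ for every $j$. Given $E$ and $F$ with $\phi(E)\ge\phi(F)$, write their outcomes as $(\pi,\pi')=\sum_jw_j(\pi^j,\pi'^j)$. By Lemma 1,

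$$E\to_0\pi\to_1\bigoplus_jw_j\pi^j\to_k\bigoplus_jw_j(\pi'^j)^{1-\delta}\to_0(\pi')^{1-\delta}\to_1F^{1-\delta}.$$

It therefore suffices to prove (a) and (b) with a constant that depends on the pair.

(a) This follows from (2).

(b) If $I_V(F)=0$, every signal of $F^{1-\delta}$ lies in $C_{a_0}$, so $F^{1-\delta}$ is an idle refinement of the uninformative experiment. If $I_V(E)=I_V(D)$, an action optimal at a signal of $E$ is optimal in every state that the signal leaves possible. Revealing the state is then idle, and $F^{1-\delta}$ is a garbling of the result. In both cases length one suffices.

Otherwise $0<I_V(F)\le I_V(E)<I_V(D)$. Not all signals of $E$ lie in $C_{a_0}$, so $B\ne\{a_0\}$. Since there is one block, Lemma 3(b) gives $B=A$. Mix $\gamma$, with positive weight, with an outcome of $D$ or of the uninformative experiment. This yields an outcome $\zeta$ with every component interior and $I_V(\zeta)=I_V(E)$.

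By Lemma 4 there are transfers from $\pi$ to $\zeta$ and from $\zeta$ to $\pi'$. Choose $c\in(0,1/2]$ such that $\gamma_a-co_a$ and $\zeta_a-co_a$ lie in $C_a$ for every $a$ and for the outflows of both transfers. For $w\in[\delta,1]$, consider the outcomes

$$\delta\gamma+(w-\delta)\zeta+(1-w)\pi\qquad\text{and}\qquad\delta\gamma+(w-\delta)\zeta+(1-w)\pi'.$$

At either, Lemma 2(b) applies for every $h\le cw$. In the first family it raises $w$ by $h$, and in the second it lowers $w$ by $h$. The first family starts at $\sigma^0$ when $w=\delta$, the two agree at $w=1$, and the second ends at $\sigma^1$ when $w=\delta$.

So we can multiply $w$ by $1+c$ at each refinement until it reaches $1$, and then by $1-c$ until it returns to $\delta$, shortening the last step of each leg. This takes $O(\log(2/\delta))$ refinements. Use it in place of the middle of (2).

(c) The problem satisfies both assumptions and has one block, with $I_V(D)=1/2$ and $I_V(F)=3/10$. Let $\psi(x)=\min\{x_3,x_1+x_2\}$, and let $\Psi$ of an experiment be the sum of $\psi$ over its signals. Since $\psi$ is superadditive and homogeneous, garbling does not lower $\Psi$.

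On $C_1$ and $C_2$ we have $\psi(x)=x_3$. On $C_3$ we have $(x_1+x_2)/2\le\psi(x)\le x_1+x_2$. An idle refinement therefore at most halves $\Psi$. Finally, $\Psi(D^\alpha)=(1-\alpha)\psi(q)$ and $\Psi(F^{1-\delta})=\delta\psi(q)$, with $\psi(q)>0$. Hence, for $0\le\delta<1$,

$$D^\alpha\to_kF^{1-\delta}\quad\Longrightarrow\quad\delta\ge2^{-k}(1-\alpha).\tag{3}$$

Take $\alpha=3/5$. ∎

### Proof of Proposition 1

Let $k=\lceil M\log(2/\varepsilon)\rceil$. A derivation of length at most $k$ can be written with $2k+1$ steps, so it raises $U$ by at most $(2k+1)\varepsilon$. For $E=F^{1-\varepsilon}$, Theorem 3(b) gives

$$E\to_kD^{(1-\varepsilon)v(E)}\qquad\text{and}\qquad D^{v(F)}\to_kE.$$

Thus $(1-\varepsilon)v(E)-(2k+1)\varepsilon\le U(E)\le v(F)+(2k+1)\varepsilon$. Since $v(E)\le1$ and $v(F)\le v(E)+\varepsilon$, we get $|U(E)-v(E)|\le(2k+2)\varepsilon$.

For sharpness, define $U(E)=\inf\{\alpha+\varepsilon k:D^\alpha\to_kE\}$, which is finite because $D\to_0E$. Derivations do not raise $v$, so $U(D^\alpha)=\alpha$. A garbling does not raise $U$, and an idle refinement raises it by at most $\varepsilon$.

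Take $E=F^{1-\varepsilon}$ with $F$ as in Theorem 3(c), and suppose that $D^\alpha\to_kE$. If $\alpha\le4/5$, then $\alpha\ge v(E)$, and $k\ge\log_2(1/(5\varepsilon))$ by (3). If $\alpha>4/5$, then $\alpha-v(E)>1/5\ge\varepsilon\log_2(1/(5\varepsilon))$. Either way, $\alpha+\varepsilon k\ge v(E)+\varepsilon\log_2(1/(5\varepsilon))$. ∎

### Proof of Proposition 2

(a) If $x$ is split into vectors $x_i\in C_a$, then

$$\sum_iS^*(x_i)\le S(a,x)+r(S)|x|\le S^*(x)+r(S)|x|.$$

So an idle refinement raises $I_S$ by at most $r(S)$. A garbling does not raise it.

(b) Let $\pi,\pi'$ be outcomes of $E,F$, and let $m\in[0,\infty]$ be the least mass of a transfer within $A$. We have $0\le\sum_sS^*(x_s)-S(\pi)\le r(S)$, and likewise for $F$ and $\pi'$. Lemma 2(a) therefore gives

$$m\le\Lambda+1\qquad\text{and}\qquad\Lambda\le m+1.\tag{4}$$

An aligned $S$ makes $a$ optimal on $\operatorname{int}C_a$, and by continuity on $C_a$, so $r(S)=0$. If it strictly prefers $F$, scaling it up shows that $\Lambda=\infty$.

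Conversely, suppose that every aligned objective weakly prefers $E$. If $r(S)=0$, then $S+\varepsilon V$ is aligned for every $\varepsilon>0$, so $I_S(F)\le I_S(E)$ in the limit. This says that $S(\pi')\le S(\pi)$. A transfer exists by Lemma 2(a), and $\Lambda$ is finite by (4).

(c) Let $z_a$ be the centroid of the set of beliefs in $C_a$, a convex body of dimension $d=|\Omega|-1$. If $z$ is the centroid of a $d$-dimensional convex body that contains $p$, the body also contains $z+(z-p)/d$ (Bonnesen and Fenchel 1934). Hence $z_a-p/|\Omega|\in C_a$ for every belief $p\in C_a$.

Let $\underline q=\min_\omega q(\omega)$. Start with the vectors $(\underline q/|A|)z_a$. Their sum is at most $q$ in each coordinate, so the remainder lies in some $C_a$; add it to that component. Let $J=\gamma$ be the resulting outcome. With $\theta=\underline q/(|A||\Omega|)$, it satisfies $\gamma_a-\theta p\in C_a$ for every belief $p\in C_a$.

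Take a transfer of mass $m\le\Lambda+1$, and define $\sigma^t$ as in the proof of Theorem 1. Lemma 2(b) applies for all $h\le\delta\theta/(\Lambda+1)$. So $\sigma^1$ is reached from $\sigma^0$ with at most $(\Lambda+1)/(\delta\theta)+1$ refinements. A garbling at the start and one more refinement at the end complete the derivation. The lower bound is part (a), since mixing with $J$ multiplies $I_S(F)-I_S(E)$ by $1-\delta$. ∎

### The file example near separation

Let $\kappa=10/3+\eta\le5$ with $\eta>0$. The three actions tie at the interior belief that gives probability $\kappa/10$ to a malicious file and $3\eta/50$ to a critical one. So Assumption 1 holds and $K=1$. Quarantining is strictly best at the prior and in the larger group of each test, and both tests are worth $2\kappa/15$ to the firm.

Let $u(p)$ and $w(p)$ be the firm's gains from leaving and from deleting, relative to quarantining. Consider the objective $S$ that pays $0$, $u$ and $3w$ for quarantining, leaving and deleting. It can disagree with the firm only where $u\ge w>0$, and there it loses at most $2w$ by following the firm. At such beliefs $w\le(u+2w)/3\le\eta$, because the lottery that deletes with probability $2/3$ and otherwise leaves costs at least $10/3$ in every state. So $r(S)\le2\eta$.

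This objective values the clearing test at $2\kappa/15$, and the confirming test diluted to $\alpha=2/3$ at $4\kappa/15$. The difference exceeds $4/9$. By Proposition 2(a), every derivation has length at least $2/(9\eta)$. For $0<\kappa\le10/3$ the same objective has $r(S)=0$ and still strictly prefers the diluted confirming test, so no derivation exists.
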